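\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[UKenglish]{babel}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\Proj}{\bm{\Pi}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}

\title[The Klivans--Swartz relation]{The Klivans--Swartz Relation: A proof by growing a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

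\begin{abstract}
The conic intrinsic volumes of the $j$-dimensional faces of a hyperplane arrangement add up to the absolute values of the coefficients of its $j$th-level characteristic polynomial. This note gives a short, self-contained proof of this theorem of Amelunxen and Lotz, which extends a formula of Klivans and Swartz. We write down the Euler relation inside a ball around a generic point and let the radius grow. The jumps of this relation are the equations that define the M\"obius function.
\end{abstract}

\maketitle

\section{Introduction}

Project a point onto each region of a hyperplane arrangement, and record the dimension of the face on which it lands. Drton and Klivans~\cite{DK10} discovered, for reflection arrangements, that these dimensions are governed by the characteristic polynomial. Klivans and Swartz~\cite{KS11} proved the corresponding statement about intrinsic volumes for all linear arrangements, using angle sums of zonotopes. The main new theorem of Amelunxen and Lotz~\cite[Thm.~6.1]{AL17} extends it to the faces of any fixed dimension. Their proof, like that in~\cite{KVZ17}, combines conic integral geometry with Zaslavsky's count of regions.

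Several other proofs have followed. Schneider~\cite{Sch18} isolated a combinatorial core of the formula. Lofano and Paolini~\cite{LP18}, by discrete Morse theory, and Kabluchko~\cite{Kab20}, by an analysis of normal cones, showed that it holds at every generic point and not only on average. The simplest proofs known to us are those of Backman, Manecke and Sanyal~\cite{BMS21} and of Aguiar, Bastidas and Mahajan~\cite{ABM19}. Both rest on the theorem that the intrinsic volumes are valuations.

The purpose of this note is to give a proof that needs nothing about the intrinsic volumes or the characteristic polynomial beyond their definitions. For a generic point, the \emph{distance} to a face of the arrangement already tells us on which flat the projection lands. It is therefore enough to count the faces at a given distance, and that amounts to counting the pieces into which the hyperplanes cut a ball. The argument gives the pointwise statement, for all dimensions at once.

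The ingredients have earlier sources. Our notion of a generic point, and the idea of ordering regions by their distance from it, are taken from~\cite{LP18}. Passing from Euler relations on flats to the M\"obius function is Zaslavsky's method~\cite{Zas75}, which he also applied to dissections of convex sets~\cite{Zas77}. Proving an Euler relation by inserting one hyperplane at a time is standard, see Lawrence~\cite{Law97}. What we have not seen elsewhere is the observation that this count, carried out in a ball of varying radius, yields the whole theorem.

Section~\ref{sec:prelims} collects the definitions. Section~\ref{sec:main} contains the theorem and its proof, a comparison with the earlier arguments, and some by-products.

\subsection{Notation and conventions}
Vectors are set in boldface and families of sets in calligraphic type. For a convex cone $C\subseteq\R^d$, the linear span is $\lin(C)$ and the relative interior is $\relint(C)$. If $C$ is closed, $\Proj_C(\vct x)$ is the point of $C$ nearest to $\vct x$, and $\dist(\vct x,C)=\|\vct x-\Proj_C(\vct x)\|$. The remaining notation follows~\cite{AL17}.

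\section{Preliminaries}\label{sec:prelims}

Let $\A$ be a finite set of linear hyperplanes in $\R^d$. No assumption is made on its rank or on general position.

\subsection{Flats and faces}
A \emph{flat} is an intersection of hyperplanes from $\A$, the empty intersection being $\R^d$. We write $\mL(\A)$ for the set of flats and $\mL_j(\A)$ for those of dimension~$j$. The \emph{regions} of $\A$ are the closures of the components of $\R^d\setminus\bigcup_{H\in\A}H$. They are polyhedral cones. We write $\F(\A)$ for the set of all their faces, the regions included, and $\mR_j(\A)$ for the set of $j$-dimensional ones.

Each $H\in\A$ partitions $\R^d$ into $H$ and two open half-spaces $H_+,H_-$. The common refinement of these partitions consists of the sets $\relint(F)$, $F\in\F(\A)$. In particular, every flat is a union of such sets, and the span of every face is a flat.

\subsection{Intrinsic volumes}
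Every point of a polyhedral cone $C$ lies in the relative interior of exactly one face. With $\vct g$ a standard Gaussian vector in $\R^d$, the \emph{intrinsic volumes} of $C$ are
\[
 v_k(C)=\Prob\{\Proj_C(\vct g)\in\relint(G)\text{ for some $k$-dimensional face $G$ of $C$}\},
\]
and their generating polynomial is $P_C(t)=\sum_k v_k(C)\,t^k$.

\subsection{The M\"obius function}
Order $\mL(\A)$ by reverse inclusion. Its \emph{M\"obius function} $\mu$ is the inverse of the indicator function $\zeta$ of this order. Written out, $\zeta\mu=\delta$ says that for all flats $M$ and $L$,
\begin{equation}\label{eq:moebius}
 \sum_{N\in\mL(\A),\ N\subseteq M}\mu(N,L)=
 \begin{cases}1&\text{if } M=L,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
These equations determine the numbers $\mu(M,L)$, by induction on $\dim M$. The \emph{$j$th-level characteristic polynomial} of $\A$ is
\begin{equation}\label{eq:char}
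 \chi_{\A,j}(t)=\sum_{k=0}^j a_{jk}\,t^k,\qquad
 a_{jk}=\sum_{M\in\mL_j(\A)}\ \sum_{L\in\mL_k(\A)}\mu(M,L).
\end{equation}
For $j=d$ this is the usual characteristic polynomial.

\section{The Klivans--Swartz relation and distances to faces}\label{sec:main}

The following is~\cite[Thm.~6.1]{AL17}. The case $j=d$ is due to Klivans and Swartz~\cite{KS11}.

\begin{theorem}[Amelunxen--Lotz]\label{thm:main}
For every arrangement $\A$ of linear hyperplanes in $\R^d$ and all $0\le k\le j\le d$,
\begin{equation}\label{eq:main}
 \sum_{F\in\mR_j(\A)}v_k(F)=(-1)^{j-k}a_{jk}.
\end{equation}
Equivalently, $\sum_{F\in\mR_j(\A)}P_F(t)=(-1)^j\chi_{\A,j}(-t)$.
\end{theorem}

The idea of the proof can be seen in the plane.

\begin{example}
Take $m\ge2$ lines through the origin of $\R^2$, and let a disc grow around a generic point $\vct x$. At first the disc meets one of the $2m$ sectors. Whenever it crosses a line it enters one more sector, whose point nearest to $\vct x$ lies on that line. When it passes the origin it enters the remaining $m-1$ sectors. So the projection of $\vct x$ lands once on a face of dimension two, $m$ times on a face of dimension one, and $m-1$ times at the origin. This matches $\chi_{\A,2}(t)=t^2-mt+(m-1)$.
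\end{example}

In general, the faces that the ball reaches at a given moment satisfy an Euler relation.

\begin{lemma}\label{le:euler}
For every $\vct x\in\R^d$, every $r\ge0$ and every flat $M$,
\begin{equation}\label{eq:euler}
 \sum_{\substack{F\in\F(\A),\ F\subseteq M\\ \dist(\vct x,F)=r}}(-1)^{\dim F}=
 \begin{cases}(-1)^{\dim M}&\text{if }\dist(\vct x,M)=r,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove the identity with ``$<r$'' in place of ``$=r$'' on both sides. Indeed, only finitely many distances occur, so subtracting that identity at $r$ from the one at $r+\varepsilon$, for small $\varepsilon>0$, gives~\eqref{eq:euler}.

Let $B$ be the open ball of radius $r$ around $\vct x$. If $B\cap M=\emptyset$, both sides vanish. Otherwise, start with the single piece $B\cap M$ and cut by the hyperplanes of $\A$, one at a time. At each stage, every piece $K$ is non-empty, convex and open in its affine hull. A linear form defining the next hyperplane $H$ thus maps $K$ onto a point or an open interval. So either $K$ lies in one of $H_+,H_-,H$ and is unchanged, or it splits into three such pieces, of dimensions $\dim K$, $\dim K$ and $\dim K-1$. The sum of $(-1)^{\dim K}$ over all pieces therefore keeps its initial value $(-1)^{\dim M}$.

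The final pieces are the non-empty sets $B\cap\relint(F)$ with $F\subseteq M$. Since $B$ is open, such a set is non-empty exactly when $\dist(\vct x,F)<r$, and then its dimension is $\dim F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\vct x$ \emph{generic} if its distances to the flats are pairwise distinct. The function $\dist(\cdot,L)^2$ is a polynomial with zero set $L$, so distinct flats give distinct polynomials, and almost every point is generic. Fix a generic $\vct x$.

Let $F\in\F(\A)$, and let $G$ be the face of $F$ with $\vct p:=\Proj_F(\vct x)\in\relint(G)$. Then $F$ contains a neighbourhood of $\vct p$ in the flat $\lin(G)$, so $\vct x-\vct p$ is orthogonal to this flat. Hence
\begin{equation}\label{eq:nearest}
 \Proj_F(\vct x)=\Proj_{\lin(G)}(\vct x),
\end{equation}
and $\lin(G)$ is the unique flat whose distance from $\vct x$ equals $\dist(\vct x,F)$. We say that $\vct x$ \emph{lands on} this flat when projected onto $F$.

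For flats $N$ and $L$, let $n(N,L)$ be the number of faces $F$ with $\lin(F)=N$ for which $\vct x$ lands on $L$, that is, for which $\dist(\vct x,F)=\dist(\vct x,L)$. Apply Lemma~\ref{le:euler} with $r=\dist(\vct x,L)$, group the faces by their span, and multiply by $(-1)^{\dim L}$. As $\vct x$ is generic, the result is
\[
 \sum_{N\in\mL(\A),\ N\subseteq M}(-1)^{\dim N-\dim L}\,n(N,L)=
 \begin{cases}1&\text{if } M=L,\\ 0&\text{otherwise.}\end{cases}
\]
These are the equations~\eqref{eq:moebius} that determine $\mu$. Therefore
\begin{equation}\label{eq:count}
 n(M,L)=(-1)^{\dim M-\dim L}\,\mu(M,L).
\end{equation}

Now sum over $M\in\mL_j(\A)$ and $L\in\mL_k(\A)$. By~\eqref{eq:char}, there are exactly $(-1)^{j-k}a_{jk}$ cones $F\in\mR_j(\A)$ for which $\Proj_F(\vct x)$ lies in the relative interior of a $k$-dimensional face. A Gaussian vector is almost surely generic, and taking expectations gives~\eqref{eq:main}.
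\end{proof}

\begin{remark}
To compare this argument with earlier ones, we list what each of them has to supply.
\begin{enumerate}
\item The proof in~\cite{AL17} uses the kinematic formula, Zaslavsky's theorem, and a computation of $\chi_{\A,j}$ under generic hyperplane sections. These feed an induction on $k$, with the cases $j\le1$ and $k\le1$ handled separately.
\item The deletion--restriction proof~\cite[Cor.~2.4]{BMS21} matches two recurrences. The geometric one needs the valuation property of $v_k$, which is obtained by comparing the faces hit by the projections onto a cone, its two halves and its section~\cite[Thm.~3.2]{BMS21}. The combinatorial one is the deletion--restriction theorem for the characteristic polynomial, which is quoted. The case $j<d$ then follows by summing over restrictions.
\item The proof in~\cite[Thm.~11, Cor.~12]{ABM19} ends, as ours does, with alternating sums over the faces in a flat. It evaluates these sums by means of the valuation property, which is quoted. The second proof in~\cite[Lem.~3.7, Thm.~3.8]{BMS21} starts from what is the case $r=0$ of~\eqref{eq:euler}. It then localises the arrangement at each flat, and uses polarity and Minkowski sums as operations on the algebra of indicator functions of cones.
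\end{enumerate}
The proof above needs no valuation property, no recurrence for $\chi_{\A,j}$ and no normal cones, and it quotes no theorem in their place. Hyperplanes are still inserted one at a time in Lemma~\ref{le:euler}, but all that has to be checked there is $1+1-1=1$.
\end{remark}

\subsection{Applications}
We close with what the proof gives beyond Theorem~\ref{thm:main}.

\subsubsection{Other distributions and affine arrangements}
The Gaussian law entered only through the fact that it has a density, so any law with a density gives the same sums. Nor did the origin play a role. For affine hyperplanes, take the non-empty intersections as flats and replace linear spans by affine hulls. The proof of~\eqref{eq:count} is then unchanged. This recovers, for generic points, the pointwise theorem of Lofano and Paolini~\cite[Cor.~5.13]{LP18} and Kabluchko~\cite[Thms.~1.1, 1.8]{Kab20} for finite arrangements.

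\subsubsection{Arbitrary points}
If we record the projections themselves instead of dimensions, genericity can be dropped.

\begin{corollary}
For every flat $M$, every $\vct x\in\R^d$ and every continuous $f\colon\R^d\to\R$,
\[
 \sum_{F\in\F(\A),\ \lin(F)=M}f\big(\Proj_F(\vct x)\big)=\sum_{L\in\mL(\A)}|\mu(M,L)|\,f\big(\Proj_L(\vct x)\big).
\]
\end{corollary}

\begin{proof}
Since $n(M,L)\ge0$, equation~\eqref{eq:count} gives $n(M,L)=|\mu(M,L)|$. For generic $\vct x$ the claim now follows from~\eqref{eq:nearest}. Generic points are dense, and both sides are continuous in $\vct x$ because projections onto closed convex sets are continuous.
\end{proof}

Thus the projections of $\vct x$ onto the faces spanning $M$ are the points $\Proj_L(\vct x)$, each repeated $|\mu(M,L)|$ times. Since~\eqref{eq:nearest} holds for every $\vct x$, the count by dimensions at the end of the proof of Theorem~\ref{thm:main} remains valid whenever the points $\Proj_L(\vct x)$, $L\in\mL(\A)$, are pairwise distinct. This condition fails only on a finite union of proper subspaces, in agreement with~\cite{Kab20} and~\cite[Cor.~3.9]{BMS21}.

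\begin{thebibliography}{ABM19}

\bibitem[ABM19]{ABM19}
M.~Aguiar, J.~Bastidas, and S.~Mahajan.
Characteristic elements for real hyperplane arrangements.
arXiv:1902.07325, 2019.

\bibitem[AL17]{AL17}
D.~Amelunxen and M.~Lotz.
Intrinsic volumes of polyhedral cones: a combinatorial perspective.
\emph{Discrete Comput. Geom.}, 58(2):371--409, 2017. arXiv:1512.06033.

\bibitem[BMS21]{BMS21}
S.~Backman, S.~Manecke, and R.~Sanyal.
Fan valuations and spherical intrinsic volumes.
arXiv:2106.06407, 2021.

\bibitem[DK10]{DK10}
M.~Drton and C.~J. Klivans.
A geometric interpretation of the characteristic polynomial of reflection arrangements.
\emph{Proc. Amer. Math. Soc.}, 138(8):2873--2887, 2010.

\bibitem[Kab20]{Kab20}
Z.~Kabluchko.
An identity for the coefficients of characteristic polynomials of hyperplane arrangements.
arXiv:2008.06719, 2020.

\bibitem[KS11]{KS11}
C.~J. Klivans and E.~Swartz.
Projection volumes of hyperplane arrangements.
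\emph{Discrete Comput. Geom.}, 46(3):417--426, 2011.

\bibitem[KVZ17]{KVZ17}
Z.~Kabluchko, V.~Vysotsky, and D.~Zaporozhets.
Convex hulls of random walks, hyperplane arrangements, and Weyl chambers.
\emph{Geom. Funct. Anal.}, 27(4):880--918, 2017.

\bibitem[Law97]{Law97}
J.~Lawrence.
A short proof of Euler's relation for convex polytopes.
\emph{Canad. Math. Bull.}, 40(4):471--474, 1997.

\bibitem[LP18]{LP18}
D.~Lofano and G.~Paolini.
Euclidean matchings and minimality of hyperplane arrangements.
arXiv:1809.02476, 2018.

\bibitem[Sch18]{Sch18}
R.~Schneider.
Combinatorial identities for polyhedral cones.
\emph{St. Petersburg Math. J.}, 29(1):209--221, 2018.

\bibitem[Zas75]{Zas75}
T.~Zaslavsky.
Facing up to arrangements: face-count formulas for partitions of space by hyperplanes.
\emph{Mem. Amer. Math. Soc.}, 1(154), 1975.

\bibitem[Zas77]{Zas77}
T.~Zaslavsky.
A combinatorial analysis of topological dissections.
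\emph{Adv. Math.}, 25(3):267--285, 1977.

\end{thebibliography}

\end{document}
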